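# Semi-supervised inference using the covariate means of many small sites

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled summary statistics can correct selection bias in a labeled sample, but they often come from many sites with different selection mechanisms. Pooling the summaries then destroys the logistic form of the propensity score, while fitting the sites separately leaves a bias that does not average out. We ask how large a site must be for its covariate mean to support doubly robust estimation, and show that there is no minimum size. Consider $n$ labeled and $N$ unlabeled observations in dimension $d$, and let $H=s\log(dn)$. Using only the site means, we attain error $(H/n)^{1/2}+N^{-1/2}$ for all site sizes between $1$ and $(nH)^{1/2}$. It suffices that each site has its own $s$-sparse logistic selection model, or that the outcome regression is $s$-sparse and linear. No eigenvalue condition is needed. In high dimensions, when $N\asymp n$ and sites have at most $H$ members, this rate is minimax even among procedures that see every unlabeled record. With one further average from each site, root-$n$ estimation is possible once sites have order $H^2$ members, and this threshold cannot be lowered in general.

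## 1 Introduction

### 1.1 Background and motivation

Yu, Qi and Zhang (2024) study mean estimation when the unlabeled sample is available only through summary statistics. Under covariate-dependent labeling, their point estimator needs only the unlabeled covariate mean. It is valid in high dimensions if either a logistic propensity score model or a linear outcome model is correct. For several unlabeled datasets, they suggest aggregating the summaries.

Aggregation is harmless under covariate-independent labeling, where that suggestion is made. It is not harmless when each hospital, registry or study recruits in its own way. A mixture of logistic selection models is generally not logistic, so the pooled estimator loses one half of its double robustness.

The alternative is to fit one propensity score per site. However, a clinic with ten patients and thousands of covariates cannot support such a fit, and the fitting errors enter nonlinearly. In this work, we ask whether the mean vectors of such sites can still be used.

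### 1.2 Related literature

Entropy balancing (Hainmueller, 2012) is doubly robust (Zhao and Percival, 2017) and has regularized versions (Tan, 2020; Yu et al., 2024). Recent methods based on target summaries allow more flexible shift models (Sheng et al., 2026) or use subgroup summaries (Zhang and Rothenhäusler, 2026). These works treat one large target sample. Han et al. (2021) use site-specific exponential tilts, which they estimate from large sites. The bias caused by many small strata is the incidental parameter problem of Neyman and Scott (1948). General-purpose corrections for it require growing strata and low-dimensional parameters (Hahn and Newey, 2004).

When target records are observed, a multiaccurate predictor (Hébert-Johnson et al., 2018) corrects every shift in a given class without estimating the shift (Kim et al., 2022). Sharp sample bounds for such predictors come from online-to-batch conversion; see Collina et al. (2026) and Noarov and Roth (2026). This covers sites of size one. Treating a site of size $m$ as a single observation, however, leaves $n/m$ labeled observations and density ratios that are exponentially large in $m$.

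Our constructions use defensive forecasting (Vovk et al., 2005; Chernov et al., 2010) and the sufficiency argument of Blackwell (1947). The estimator in Section 3 combines multiaccuracy with augmented weighting. It is related to Wang and Shah (2024), who allow an arbitrary outcome regression with one sparse propensity score. Our lower bound uses the chi-square method for mixtures (Ingster and Suslina, 2003). For a single large site, it has the form $s\log d/n$ familiar from Cai and Guo (2017).

### 1.3 Our contributions

We first construct a doubly robust estimator that uses only site means (Theorem 1). Its error bound does not depend on the number of sites, or on their sizes up to $(nH)^{1/2}$. It estimates no site's propensity score. Instead, it learns a nearly unbiased map from a site's covariate mean to its outcome mean. The key step is that unknown normalizing constants, although raised to the power $m$, act only as prior weights in a forecasting procedure.

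We then prove a lower bound for procedures that observe all unlabeled records (Theorem 2). For small sites and $N\asymp n$, it matches Theorem 1. Replacing the records by their means therefore costs nothing in rate, even when the outcome regression is arbitrary.

Finally, one additional average per site attains the lower bound for larger sites as well (Theorem 3). The usual root-$n$ condition $H=o(n^{1/2})$ becomes $H=o(m^{1/2})$. In comparison, uncorrected site-by-site fitting requires $m\gg n^{1/2}$ even with one covariate.

### 1.4 Notation

We write $Ph=\int h\,dP$ and $\|h\|=(Ph^2)^{1/2}$. The constants $c$ and $C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the overlap constant $K$ below. In Theorem 2 they may also depend on $k$. Throughout,
$$H=s\log(dn),\qquad \epsilon=(H/n)^{1/2}.$$

## 2 Mean estimation from site means

### 2.1 Problem setup

The covariate $X$ lies in a known bounded set $\mathcal X\subset\mathbb R^d$ and has first coordinate one. The outcome satisfies $|Y|\le1$. We observe $n$ independent labeled pairs with law $P$, and write $\mu(x)=E(Y\mid X=x)$.

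Site $j\in\{1,\dots,M\}$ holds $m_j$ independent covariate vectors $X_{ji}$ with law $Q_j$. It reports $m_j$ and their mean $\bar X_j$. Let $N=\sum_jm_j$, $p_j=m_j/N$ and $m_*=\max_jm_j$.

**Assumption 1.** The samples are independent, $\mu$ is common to all populations, and $dQ_j/dP_X\le e^K$ for a known $K\ge1$.

The parameter of interest is the transportability target
$$\theta=\sum_jp_j\theta_j,\qquad\theta_j=Q_j\mu .$$
The generalizability target $(nPY+N\theta)/(n+N)$ can then be estimated by combining with the labeled mean.

For a known $s\ge1$, let $\mathcal A$ consist of the vectors $a\in\mathbb R^d$ that have at most $s$ nonzero entries besides the intercept and satisfy $\sup_{x\in\mathcal X}|a^\top x|\le K$.

**Assumption 2.** At least one of the following holds.

- (PS) For every $j$, $dQ_j/dP_X=\exp(\alpha_j^\top x)$ for some $\alpha_j\in\mathcal A$.
- (OR) $\mu(x)=\beta^\top x$ for some $\beta\in\mathcal A$.

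Condition (PS) says that the log-odds of belonging to site $j$, rather than to the labeled sample, are linear. The vectors $\alpha_j$ and their supports may be unrelated. Condition (PS) places no restriction on $\mu$.

**Remark 1 (Failure of pooled and site-by-site fitting).** Let $X=(1,U)$ with $U$ uniform on $\{-1,0,1\}$, and let $Y=U^2$. Suppose that $P$ is known and no penalty is used. Given an unlabeled mean $z$ of $U$, the calibrated doubly robust estimator equals the mean of $Y$ under the exponential tilt with mean $z$, namely
$$G(z)=\{4-(4-3z^2)^{1/2}\}/3\ \ge\ 2/3+z^2/4 .$$
Take sites of equal size $m$. If half have tilt $a\ne0$ and half have tilt $-a$, the pooled estimator converges to $2/3$, whereas $\theta=2\cosh a/(1+2\cosh a)>2/3$. If no site is tilted, the average of the site-by-site estimators has bias at least $1/(6m)$, however many sites there are.

### 2.2 Methodology

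Under (PS), the site mean is sufficient for $\alpha_j$. Hence $E(\bar Y\mid\bar X)$, computed for $m_j$ draws from $P$, is unbiased for $\theta_j$ whatever $\alpha_j$ is. This conditional mean is an unknown nonparametric function of $d$ variables. We reproduce its unbiasedness and its variance bound without estimating it.

Fix a finite $\mathcal N\subset\mathcal A$ such that each $\alpha\in\mathcal A$ has an $a\in\mathcal N$ with $\sup_{\mathcal X}|(a-\alpha)^\top x|\le1/n$. The volume bound on each support gives $|\mathcal N|\le d^s(1+2Kn)^{s+1}\le e^{CH}$. Define
$$\mathcal G=\{e^{a^\top x}:a\in\mathcal N\}\cup\{e^{a^\top x}-e^{a'^\top x}:a,a'\in\mathcal N\}.$$
Let $c_1,c_2\ge 1$ be sufficiently large constants, and put $\eta=c_2\epsilon$.

*Step 1.* Split the labeled data into three equal folds, with empirical measures $\mathbb P_1,\mathbb P_2,\mathbb P_3$. Compute
$$\hat\phi_a=\mathbb P_1e^{a^\top X},\qquad \hat\vartheta_a=\mathbb P_1(e^{a^\top X}Y)/\hat\phi_a,\qquad \hat\beta\in\arg\min_{a\in\mathcal N}\mathbb P_1(Y-a^\top X)^2 .$$
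Check whether
$$|\mathbb P_1\{g(X)(Y-\hat\beta^\top X)\}|\le c_1\epsilon\{(\mathbb P_1g^2)^{1/2}+\epsilon\}\quad\text{for all }g\in\mathcal G. \tag{1}$$
If so, set $F_m(x)=\hat\beta^\top x$ for all $m$ and go to Step 4. Otherwise perform Steps 2 and 3 for each site size $m$ that occurs.

*Step 2.* Attach independent uniform variables $U_i$ on $[0,1]$ to the second fold. Record $i$ is *accepted for $a$* if $U_i\le\exp(a^\top X_i-K)$. It is *universal* if $U_i\le e^{-2K}$, in which case it is accepted for every $a$.

Read the records in order and close a block at every $m$th universal record. Keep the first $T=\lfloor e^{-2K}n/(6m)\rfloor$ blocks. Let $\bar X_{t,a}$ be the mean of the first $m$ records in block $t$ that are accepted for $a$. If $T=0$ or there are too few blocks, set $F_m=0$ and skip Step 3.

*Step 3.* Define
$$e_\pm(z)=\exp(\pm m\eta z-3m\eta^2/2),\qquad e_0(z)=2^{-1/2}\exp(mz^2/8-m\eta^2/4).$$
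Set $W_0(a,\nu)=1$ for $a\in\mathcal N$ and $\nu\in\{+,-,0\}$. For $t=1,\dots,T$, let
$$f_t(x)=\arg\min_{y\in[-1,1]}\sum_{a,\nu}\hat\phi_a^{-m}e^{ma^\top x}\,W_{t-1}(a,\nu)\,e_\nu(y-\hat\vartheta_a), \tag{2}$$
$$W_t(a,\nu)=W_{t-1}(a,\nu)\,e_\nu\{f_t(\bar X_{t,a})-\hat\vartheta_a\}.$$
The objective in (2) is strictly convex, so $f_t$ is well defined. Set $F_m=T^{-1}\sum_tf_t$.

*Step 4.* The estimator is $\hat\theta=\sum_jp_jF_{m_j}(\bar X_j)$.

**Remark 2 (Why the site size cancels).** Each block simulates a site from every candidate selection model at once, so no importance weights of order $e^{Km}$ arise. There are only about $n/m$ blocks. However, the rule (2) is shown below to do at least as well as the unobserved outcome mean, whose variance is at most $1/m$. These two factors of $m$ cancel. The weights with $\nu=\pm$ control bias, and those with $\nu=0$ control variance.

### 2.3 Finite-sample theory

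**Theorem 1.** Under Assumptions 1 and 2,
$$E(\hat\theta-\theta)^2\le C\Big(\frac Hn+\frac1N+\frac{m_*^2}{n^2}\Big).$$
Moreover, for every site $j$,
$$E\{F_{m_j}(\bar X_j)-\theta_j\}^2\le C\Big(\frac1{m_j}+\frac Hn+\frac{m_j^2}{n^2}\Big).$$

For $m_*\le(nH)^{1/2}$, the last term is absorbed by $H/n$. Markov's inequality then gives a conservative finite-sample confidence interval with length of order $(H/n)^{1/2}+N^{-1/2}$.

The second bound contains no term $H/m_j$. With enough labeled data, a site's covariate mean determines $\theta_j$ at the rate that its own outcomes would. This holds even when $m_j\ll s$.

The next theorem shows how much could be gained from individual records.

**Theorem 2.** Fix an integer $k\ge1$. Suppose that $s\ge k$, $H\le n$ and $(d/s)^k\ge(n+N)^5$. Suppose also that either $m_*\le H$ or $k=1$. For all large $n$, there are a set $\mathcal X$ and a law $P_X$ with the following property. Let $\check\theta$ be any estimator based on $P_X$, the labeled sample, and all unlabeled records with their site labels. Then some distribution satisfying Assumption 1 and (PS) has
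$$\Pr\Big[|\check\theta-\theta|\ge\frac{cH}{\{(n+N)(H+m_*)\}^{1/2}}\Big]\ge\frac13 .$$

When $N\asymp n$ and $m_*\le H$, Theorems 1 and 2 identify the minimax rate as $(H/n)^{1/2}$, for site means and for full records alike. Since $k$ is arbitrary, this covers $d\ge sn^{\delta}$ for any fixed $\delta>0$, provided $s$ exceeds a constant depending on $\delta$. In particular, root-$n$ inference is impossible with sites this small.

## 3 Root-$n$ inference with an additional summary

### 3.1 Problem setup

Suppose now that the analyst may send one function $f$ to the sites, which also report its average. We add the following condition.

**Assumption 3.** For each $j$, some $\alpha_j\in\mathcal A$ satisfies $P(e^{\alpha_j^\top X}X)=Q_jX$.

This is automatic under (PS). Under (OR), it asks that the limit of the misspecified propensity fit be sparse and bounded, as in Yu et al. (2024).

### 3.2 Methodology

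*Step 1.* If (1) holds, set $f(x)=\hat\beta^\top x$. Otherwise let $\mathcal L=\{\pm e^{-K}2^{-l-2}:l=0,\dots,\lceil\log_2n\rceil\}$, and set $V_0=1$ on $\mathcal G\times\mathcal L$. For the records $i=1,\dots,n/3$ of the second fold, define
$$h_i(x)=\operatorname{sign}\Big\{\sum_{g,\lambda}V_{i-1}(g,\lambda)\lambda g(x)\Big\},$$
$$V_i(g,\lambda)=V_{i-1}(g,\lambda)\big[1+\lambda g(X_i)\{Y_i-h_i(X_i)\}\big].$$
Let $f$ be the average of the $h_i$.

*Step 2.* Collect $\bar f_j=m_j^{-1}\sum_if(X_{ji})$ from each site. Compute
$$\hat\alpha_j\in\arg\min_{a\in\mathcal N}\big(\mathbb P_1e^{a^\top X}-a^\top\bar X_j\big),\qquad\hat w(x)=\sum_jp_je^{\hat\alpha_j^\top x}.$$

*Step 3.* The estimator is
$$\tilde\theta=\sum_jp_j\bar f_j+\mathbb P_3\{\hat w(Y-f)\}.$$
For a standard error, also collect $\hat v=N^{-1}\sum_{j,i}\{f(X_{ji})-\bar f_j\}^2$. Let $\hat v_3$ be the sample variance of $\hat w(Y-f)$ in the third fold, and set $\hat\sigma^2=\hat v/N+3\hat v_3/n$.

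As in Yu et al. (2024), only the labeled sample is split.

### 3.3 Asymptotic theory

Let $\bar m=N/M$ be the average site size.

**Theorem 3.** Let Assumptions 1–3 hold.

(a) We have
$$E(\tilde\theta-\theta)^2\le C\Big[\frac1n+\frac1N+\frac Hn\min\Big\{1,\frac H{\bar m\wedge n}\Big\}\Big].$$

(b) Suppose that $n\to\infty$, that $N/n$ and $E\{\operatorname{var}(Y\mid X)\}$ are bounded away from zero, and that $H^2=o(\bar m\wedge n)$. Then $(\tilde\theta-\theta)/\hat\sigma$ converges in distribution to a standard normal variable.

Consider equal site sizes $m$, with $N\asymp n$, $H\le n$ and $d\ge s(n+N)^5$. The lower bound $n^{-1/2}$ already holds when $Y$ is independent of $X$. Theorems 2 and 3 therefore give the minimax rate
$$n^{-1/2}+\frac{H}{\{n(H+m)\}^{1/2}}$$
for full records, and $\tilde\theta$ attains it. In this regime, root-$n$ estimation is possible exactly when $m\gtrsim H^2$.

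### 3.4 Applications to causal inference

Let the labeled sample be a randomized trial with treatment $A$ and known treatment probability $\pi(X)\in[\pi_0,1-\pi_0]$. The variable
$$\pi_0\Big\{\frac{AY}{\pi(X)}-\frac{(1-A)Y}{1-\pi(X)}\Big\}$$
is bounded by one, and its regression on $X$ is $\pi_0$ times the conditional treatment effect. If that effect is common to all sites, Theorems 1 and 3 apply to the average treatment effect over the sites. Condition (OR) then concerns only the conditional effect.

## 4 Discussion

The covariate means of heterogeneous sites should be kept separate, and they remain useful when the sites are far too small to be modeled one at a time.

Two gaps remain in the theory. For means alone and $H\ll m\le(nH)^{1/2}$, our bounds differ by a factor of at most $H^{1/2}$, so we do not know whether the additional summary is necessary. Also, Theorem 2 does not match Theorem 1 when $N\gg n$.

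The procedures require known $s$ and $K$ and a bounded outcome. They enumerate $(dn)^{O(s)}$ models, and we have not studied them numerically. An efficient implementation for growing $s$ would be useful.

# Supplementary material

The upper bounds are trivial when $\epsilon>1$, since the estimators are bounded. We therefore assume $\epsilon\le1$. Whenever $\alpha_j$ is defined, $a_j$ denotes its approximation in $\mathcal N$.

## A Consistency of nuisance estimators

**Lemma A.1.** Consider at most $e^{CH}$ functions $h$, each bounded by $C$. Let $\mathbb Q$ be the empirical measure of $r$ independent draws from $Q$. With probability at least $1-1/n$, all these functions satisfy
$$|(\mathbb Q-Q)h|\lesssim(Qh^2)^{1/2}(H/r)^{1/2}+H/r .$$

*Proof.* Apply Bernstein's inequality and a union bound, using $\log n\le H$. ∎

Put $q_a=(Y-a^\top X)^2-(Y-\mu)^2$. Let $\mathcal E$ be the event of Lemma A.1 for the first fold and the functions $g$, $g^2$, $gY$, $g(Y-a^\top X)$ and $q_a$, where $g\in\mathcal G$ and $a\in\mathcal N$. Call a function $f$ *accurate* if
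$$|P\{g(Y-f)\}|\lesssim\epsilon(\|g\|+\epsilon)\quad\text{for all }g\in\mathcal G. \tag{3}$$

**Lemma A.2.** The following statements hold on $\mathcal E$.

(a) Let $\phi_a=Pe^{a^\top X}$ and $\vartheta_a=P(e^{a^\top X}Y)/\phi_a$. Then $|\log(\hat\phi_a/\phi_a)|\le\eta$ and $|\hat\vartheta_a-\vartheta_a|\le\eta$ for all $a\in\mathcal N$.

(b) If (1) holds, then $\hat\beta^\top x$ is accurate.

(c) Under (OR), $\|\hat\beta^\top X-\mu\|\lesssim\epsilon$ and (1) holds.

*Proof.* (a) The empirical means of $e^{a^\top X}$ and $e^{a^\top X}Y$ have error $O(\epsilon)$, and $\phi_a,\hat\phi_a\in[e^{-K},e^K]$. The claim follows for large $c_2$.

(b) The bound $|\mathbb P_1g^2-\|g\|^2|\lesssim\epsilon\|g\|+\epsilon^2$ gives $(\mathbb P_1g^2)^{1/2}+\epsilon\asymp\|g\|+\epsilon$. In addition,
$$|(\mathbb P_1-P)\{g(Y-\hat\beta^\top X)\}|\lesssim\epsilon(\|g\|+\epsilon). \tag{4}$$
Together with (1), these give (3).

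(c) We have $Pq_a=\|a^\top X-\mu\|^2$ and $\|q_a\|\lesssim\|a^\top X-\mu\|$. Write $\Delta=\|\hat\beta^\top X-\mu\|$. Comparing $\hat\beta$ with the approximation of $\beta$ in $\mathcal N$ yields $\Delta^2\lesssim\epsilon\Delta+\epsilon^2$, so $\Delta\lesssim\epsilon$. By Cauchy–Schwarz, $|P\{g(Y-\hat\beta^\top X)\}|\lesssim\epsilon\|g\|$. Now (4) and the norm comparison above give (1) for large $c_1$. ∎

## B Proof of results in Section 2

### B.1 Auxiliary lemmas for Theorem 1

Fix $m$ with $T\ge1$, so that $Tm\asymp n$. Condition on a first fold in $\mathcal E$. Let $P_a$ have density $e^{a^\top x}/\phi_a$ with respect to $P$. Write $E_a$ for expectation over $m$ fresh draws from $P_a$, with means $(\bar X,\bar Y)$.

Extend the second fold to an infinite independent sequence. This changes $F_m$ only if the original fold has fewer than $Tm$ universal records. That event has probability at most $e^{-cn}$ and does not affect the bounds below.

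The blocks end at stopping times, so they are independent and identically distributed. Let $\mathcal F_t$ be generated by the first $t$ blocks. Each block contains at least $m$ records accepted for $a$. Hence $\bar X_{t,a}$ averages the first $m$ acceptances after the end of block $t-1$. By rejection sampling, these records are independent draws from $P_a$, independent of $\mathcal F_{t-1}$.

**Lemma B.1.** Let $\kappa_a=(\phi_a/\hat\phi_a)^m$. Then $\Phi_t=\sum_{a,\nu}\kappa_aW_t(a,\nu)$ is a supermartingale.

*Proof.* Let $\Psi_t(x,y)$ be the objective in (2). For every bounded function $h$,
$$\kappa_aE_ah(\bar X,\bar Y)=E_{P^m}\{\hat\phi_a^{-m}e^{ma^\top\bar X}h(\bar X,\bar Y)\}.$$
Since $f_t(\bar X)$ minimizes $\Psi_t(\bar X,\cdot)$ over $[-1,1]$ and $\bar Y\in[-1,1]$,
$$\begin{aligned}E(\Phi_t\mid\mathcal F_{t-1})&=E_{P^m}\Psi_t\{\bar X,f_t(\bar X)\}\le E_{P^m}\Psi_t(\bar X,\bar Y)\\&=\sum_{a,\nu}\kappa_aW_{t-1}(a,\nu)\,E_ae_\nu(\bar Y-\hat\vartheta_a).\end{aligned}$$
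It remains to show that each expectation on the right is at most one.

Hoeffding's lemma gives $E_ae^{\lambda(\bar Y-\vartheta_a)}\le e^{\lambda^2/(2m)}$. Taking $\lambda=\pm m\eta$ and using $|\hat\vartheta_a-\vartheta_a|\le\eta$ settles the cases $\nu=\pm$.

Averaging the same inequality over a centered normal $\lambda$ with variance $m/2$ gives $E_ae^{m(\bar Y-\vartheta_a)^2/4}\le2^{1/2}$. Since $(\bar Y-\hat\vartheta_a)^2\le2(\bar Y-\vartheta_a)^2+2\eta^2$, the case $\nu=0$ follows. ∎

**Lemma B.2.** Let $\rho=\epsilon+m/n$. For every $a\in\mathcal N$,
$$E\{E_aF_m(\bar X)-\vartheta_a\}^2\lesssim\rho^2,\qquad E\,E_a\{F_m(\bar X)-\vartheta_a\}^2\lesssim m^{-1}+\rho^2 .$$

*Proof.* Lemma A.2(a) gives $e^{-m\eta}\le\kappa_a\le e^{m\eta}$. By Lemma B.1,
$$EW_T(a,\nu)\le\Phi_0/\kappa_a\le3|\mathcal N|e^{2m\eta}.$$
Thus, with probability at least $1-3/n$, all three values of $\log W_T(a,\nu)$ are at most
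$$\Lambda=\log(3n|\mathcal N|)+2m\eta\lesssim n\epsilon\rho .$$
Put $z_t=f_t(\bar X_{t,a})-\hat\vartheta_a$. On this event, the definitions of $e_\nu$ give
$$\Big|\frac1T\sum_tz_t\Big|\le\frac{3\eta}2+\frac\Lambda{Tm\eta}\lesssim\rho,$$
$$\frac1T\sum_tz_t^2\le2\eta^2+\frac{4\log2}m+\frac{8\Lambda}{Tm}\lesssim\frac1m+\rho^2 .$$
We always have $|z_t|\le2$, and $1/n\lesssim\rho^2$. Therefore
$$E\Big(\frac1T\sum_tz_t\Big)^2\lesssim\rho^2,\qquad\frac1T\sum_tEz_t^2\lesssim\frac1m+\rho^2. \tag{5}$$

Next, $E_aF_m-\hat\vartheta_a=T^{-1}\sum_tE(z_t\mid\mathcal F_{t-1})$. This differs from $T^{-1}\sum_tz_t$ by an average of martingale differences, whose second moment is at most
$$T^{-2}\sum_tEz_t^2\lesssim(Tm)^{-1}+\rho^2\lesssim\rho^2.$$
With (5) and Lemma A.2(a), this proves the first claim.

Jensen's inequality gives $E_a(F_m-\hat\vartheta_a)^2\le T^{-1}\sum_tE(z_t^2\mid\mathcal F_{t-1})$. The second claim follows in the same way. ∎

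### B.2 Proof of Theorem 1

Let $B_j$ and $v_j$ be the bias and variance of $F_{m_j}(\bar X_j)$, conditional on the labeled data and the $U_i$. With $\rho_j=\epsilon+m_j/n$, we claim that
$$EB_j^2\lesssim\rho_j^2,\qquad Ev_j\lesssim m_j^{-1}+\rho_j^2. \tag{6}$$
This is trivial if $T=0$, because then $\rho_j\gtrsim1$. The event $\mathcal E^c$ contributes $O(1/n)$. On $\mathcal E$ there are two cases.

First suppose that (1) holds. Then $v_j\le K^2/m_j$ and $B_j=Q_j(\hat\beta^\top X-\mu)$. Under (OR), Assumption 1 and Lemma A.2(c) give $|B_j|\lesssim\epsilon$. Under (PS), Lemma A.2(b) with $g=e^{a_j^\top x}$ gives the same bound.

Now suppose that (1) fails. Then (PS) holds, by Lemma A.2(c). The likelihood ratio of $m_j$ draws from $Q_j$ against $m_j$ covariate draws from $P_{a_j}$ lies between $e^{-2m_j/n}$ and $e^{2m_j/n}$. Passing from $P_{a_j}$ to $Q_j$ thus changes the mean of $F_{m_j}$ by $O(m_j/n)$. It multiplies the mean of $(F_{m_j}-\vartheta_{a_j})^2$ by at most $e^2$. Since also $|\theta_j-\vartheta_{a_j}|\lesssim1/n$, Lemma B.2 gives (6).

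The sitewise bound follows from (6). The sites are conditionally independent, so
$$E(\hat\theta-\theta)^2\le\sum_jp_jEB_j^2+\sum_jp_j^2Ev_j\lesssim\max_j\rho_j^2+N^{-1}.\qquad∎$$

### B.3 Auxiliary lemmas for Theorem 2

Write $\bar n=n+N$ and $m=m_*$. Set
$$S=\lfloor s/k\rfloor,\qquad D=\lfloor(d-1)/(Sk)\rfloor,\qquad L=D^k .$$
The hypotheses give $D\asymp d/s$ and $L\gtrsim\bar n^5$. Since $s\le n$, they also give $S\log L\asymp H$.

*Covariates.* Draw a stratum $u$ uniformly from $\{1,\dots,S\}$. Independently draw a $k\times D$ array $\xi$ of fair signs. The vector $X$ consists of an intercept and $S$ blocks of length $kD$, padded with zeros. Block $u$ contains $\xi$, and the other blocks vanish. This defines $P_X$ and its support $\mathcal X$.

*Sites.* Merge consecutive sites into $J$ groups, closing a group once it holds at least $H+m$ records. Each group has at most $2(H+m)$ records, and $J\le2\bar n/(H+m)$. For a small constant $\delta$ depending on $k$, let
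$$\tau^2=\delta H/(H+m),\qquad b^2=\delta H/\bar n .$$
Then $Jb^2\le2\delta$ and $SJ\le2\bar n$.

A *pattern* $\ell$ chooses a column $l_i$ and a sign $\varsigma_i$ in each row $i$. Define
$$\chi_\ell(\xi)=\prod_{i=1}^k\varsigma_i\xi_{il_i},\qquad w_\ell(\xi)=\prod_{i=1}^k(1+\tau\varsigma_i\xi_{il_i}).$$
Then $E_\xi w_\ell=1$, $E_\xi(w_\ell\chi_\ell)=\tau^k$ and $E_\xi w_\ell^2=(1+\tau^2)^k$.

Draw independent uniform patterns $\ell_{uq}$ for every stratum $u$ and group $q$. Give each site in group $q$ the density $w_{\ell_{uq}}(\xi)$ with respect to $P_X$. For $v=\pm1$,
$$\log(1+\tau v)=\tfrac12\log(1-\tau^2)+v\operatorname{artanh}\tau .$$
The log-density is therefore linear in $X$, with $Sk\le s$ slopes, and it is bounded by $2k\tau\le1$. Hence (PS) holds.

*Outcome.* For $\omega\in\{-1,1\}$, let $Y\in\{-1,1\}$ have regression
$$\mu(X)=\frac\omega2\sin\Big\{b\sum_{q=1}^J\chi_{\ell_{uq}}(\xi)\Big\}.$$
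Let $\mathbb M_\omega$ be the law of all the data, averaged over the patterns.

**Lemma B.3.** Let $\Theta_0=\tau^k\sin b\,\cos^{J-1}b$. Then $\Theta_0\asymp H/\{\bar n(H+m)\}^{1/2}$, and $\theta/\Theta_0\to\omega/2$ in probability over the patterns.

*Proof.* The first claim holds because $Jb^2\le2\delta$, and because $\tau^k\asymp\tau$ in both cases of Theorem 2.

The quantity $2\omega\theta$ is a convex combination of the variables
$$\Theta_{uq}=E_\xi\big[w_{\ell_{uq}}\sin\{b\chi_{\ell_{uq}}+r(\xi)\}\big],\qquad r=b\sum_{q'\ne q}\chi_{\ell_{uq'}} .$$
Condition on $\ell_{uq}$. For fixed $\xi$, the terms of $r/b$ are independent fair signs. Hence $E\sin r=0$ and $E\cos r=\cos^{J-1}b$, which gives $E\Theta_{uq}=\Theta_0$.

For fixed $\xi,\xi'$ and a uniform pattern $\ell$, the fair signs $\chi_\ell(\xi)$ and $\chi_\ell(\xi')$ have correlation
$$\varrho=\prod_{i=1}^k\Big(D^{-1}\sum_l\xi_{il}\xi'_{il}\Big).$$
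Their joint law is within total variation $|\varrho|/2$ of independence. The sines at $\xi$ and $\xi'$ thus have covariance at most $J|\varrho|$. Since $w_\ell\le e$ and $E_{\xi,\xi'}\varrho^2=1/L$, we obtain $\operatorname{var}\Theta_{uq}\lesssim JL^{-1/2}$.

Finally, $J/\Theta_0^2\lesssim\bar n^2$. Therefore $\operatorname{var}(\theta/\Theta_0)\lesssim\bar n^2L^{-1/2}\to0$. ∎

**Lemma B.4.** The total variation distance between $\mathbb M_1$ and $\mathbb M_{-1}$ tends to zero.

*Proof.* Given the unlabeled records, the patterns remain independent, because the likelihood factorizes. Let $\pi$ be the posterior probability vector of $\ell_{uq}$. We first show that $\pi$ is diffuse.

Let $Z_\ell$ be the product of $w_\ell$ over the records of group $q$ that fall in stratum $u$. Let $E_0$ denote expectation when all records have law $P_X$. There are $2^kL$ patterns, and $\pi(\ell)=Z_\ell/\sum_{\ell'}Z_{\ell'}$. The relevant records have marginal likelihood ratio $\sum_\ell Z_\ell/(2^kL)$. Also,
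$$E_0Z_\ell^2\le\Big\{1+\frac{(1+\tau^2)^k-1}S\Big\}^{2(H+m)}\le L^{C\delta}.$$
Consequently,
$$E\|\pi\|_2=(2^kL)^{-1}E_0\Big(\sum_\ell Z_\ell^2\Big)^{1/2}\le L^{-1/2+C\delta}. \tag{7}$$

Now fix the unlabeled records. Replace the $SJ$ terms $\chi_{\ell_{uq}}(\xi)$ in the definition of $\mu$, one at a time, by fair signs drawn afresh for each labeled record. After all replacements, the outcomes are independent fair signs, whatever $\omega$ is.

Consider one replacement. By convexity of total variation, we may condition on the other patterns. Let $\mu_*$ be the regression function after the replacement. By the addition formula for the sine, the regression function before it is
$$\mu_\ell=\mu_*+1\{\text{stratum}=u\}\,\gamma(\xi)\chi_\ell(\xi),\qquad\ell\sim\pi .$$
Here $|\mu_*|\le1/2$ and $|\gamma|\le b/2$, and neither function depends on $\ell$.

For one labeled record, the likelihood ratios of $\mu_\ell$ and $\mu_{\ell'}$ against $\mu_*$ have inner product
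$$1+P\frac{(\mu_\ell-\mu_*)(\mu_{\ell'}-\mu_*)}{1-\mu_*^2}=1+\frac{b^2}SA_{\ell\ell'},\qquad A_{\ell\ell'}=E_\xi(\psi\chi_\ell\chi_{\ell'}),$$
where $\psi=\gamma^2/\{b^2(1-\mu_*^2)\}\in[0,1]$. Up to sign, the $\chi_{\ell'}$ are $L$ orthonormal functions, each repeated $2^k$ times. Bessel's inequality thus gives $\sum_{\ell'}A_{\ell\ell'}^2\le2^k$.

We use $e^{xy}-1\le ye^x$ for $x\ge0$ and $0\le y\le1$, followed by Cauchy–Schwarz. The chi-square divergence between the two laws of the labeled sample is
$$\begin{aligned}\sum_{\ell,\ell'}\pi(\ell)\pi(\ell')\Big\{\Big(1+\frac{b^2A_{\ell\ell'}}S\Big)^n-1\Big\}&\le e^{nb^2/S}\sum_{\ell,\ell'}\pi(\ell)\pi(\ell')|A_{\ell\ell'}|\\&\lesssim L^{C\delta}\|\pi\|_2 .\end{aligned}$$
By (7), the expected total variation cost of one replacement is $O(L^{-1/4+C\delta})$. The total cost is $O(\bar nL^{-1/4+C\delta})$, which tends to zero when $C\delta<1/20$. ∎

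### B.4 Proof of Theorem 2

Suppose that $|\check\theta-\theta|<\Theta_0/4$ with probability above $2/3$ under every distribution constructed in Section B.3. By Lemma B.3, the sign of $\check\theta$ then equals $\omega$ with probability at least $2/3-o(1)$ under each $\mathbb M_\omega$. This contradicts Lemma B.4. The order of $\Theta_0$ is given by Lemma B.3. ∎

## C Proof of results in Section 3

### C.1 Auxiliary lemmas for Theorem 3

**Lemma C.1.** With probability at least $1-2/n$, the event $\mathcal E$ holds and $f$ is accurate.

*Proof.* If (1) holds, use Lemma A.2(b). Otherwise, the increment of $\sum_{g,\lambda}V_i(g,\lambda)$ is
$$\{Y_i-h_i(X_i)\}\sum_{g,\lambda}V_{i-1}(g,\lambda)\lambda g(X_i).$$
It is nonpositive by the choice of $h_i$. Hence every $V_i(g,\lambda)$ is at most $R=|\mathcal G||\mathcal L|\le e^{CH}$.

For $|v|\le1/2$, we have $(1+v)^{-1}\le1-v+2v^2$. Conditional on the past, it follows that
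$$E(V_{i-1}/V_i)\le\exp\big[-\lambda P\{g(Y-h_i)\}+8\lambda^2\|g\|^2\big].$$
Therefore
$$V_{n/3}^{-1}\exp\Big(\frac n3\big[\lambda P\{g(Y-f)\}-8\lambda^2\|g\|^2\big]\Big)$$
has expectation at most one. By Markov's inequality and a union bound, with probability at least $1-1/n$,
$$\lambda P\{g(Y-f)\}\le8\lambda^2\|g\|^2+3\log(nR^2)/n\quad\text{for all }g,\lambda .$$
The set $\mathcal L$ contains values of both signs with $|\lambda|\asymp\epsilon/(\|g\|+\epsilon)$. These choices give (3). ∎

**Lemma C.2.** Let $\Delta_j=\|(\hat\alpha_j-a_j)^\top X\|$. Then $E\Delta_j^2\lesssim\min(1,\epsilon^2+H/m_j)$.

*Proof.* Put $\mathcal R(a)=Pe^{a^\top X}-a^\top Q_jX$. By Assumption 3 and Taylor's theorem, for $a\in\mathcal A$,
$$\mathcal R(a)-\mathcal R(\alpha_j)=P\big\{e^{a^\top X}-e^{\alpha_j^\top X}-e^{\alpha_j^\top X}(a-\alpha_j)^\top X\big\}\asymp\|(a-\alpha_j)^\top X\|^2 .$$
Apply Lemma A.1 to site $j$ and the functions $(a-a_j)^\top x$. Their $L^2(Q_j)$ norms are controlled by their $L^2(P)$ norms, by Assumption 1.

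Let $r_j^2=\epsilon^2+H/m_j$. On the intersection of this event with $\mathcal E$, the definition of $\hat\alpha_j$ gives
$$\Delta_j^2\lesssim\mathcal R(\hat\alpha_j)-\mathcal R(a_j)+Cn^{-2}\lesssim r_j\Delta_j+r_j^2 .$$
Thus $\Delta_j\lesssim r_j$ with probability at least $1-2/n$. The claim follows because $\Delta_j\le2K$ always. ∎

### C.2 Proof of Theorem 3

Let $w=\sum_jp_je^{\alpha_j^\top x}$. Decompose $\tilde\theta-\theta=Z+R_1+R_2+R_3$, where
$$\begin{aligned}Z&=\sum_jp_j(\bar f_j-Q_jf)+(\mathbb P_3-P)\{w(Y-f)\},\\R_1&=(\mathbb P_3-P)\{(\hat w-w)(Y-f)\},\\R_2&=P\{(\hat w-w)(Y-f)\},\\R_3&=P\{w(\mu-f)\}-\sum_jp_jQ_j(\mu-f).\end{aligned}$$
Let $\mathcal E'$ be the event in Lemma C.1. Under (PS), $R_3=0$. Under (OR), $\mu-f$ is linear on $\mathcal E'$ by Lemma A.2(c), so Assumption 3 again gives $R_3=0$.

The functions $\hat w$ and $f$ are independent of the third fold. Hence
$$ER_1^2\lesssim n^{-1}E\|\hat w-w\|^2\lesssim n^{-1}\Big(\sum_jp_jE\Delta_j^2+n^{-2}\Big).$$
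On $\mathcal E'$, applying (3) to each $g=e^{\hat\alpha_j^\top x}-e^{a_j^\top x}$ gives $|R_2|\lesssim\epsilon(\sum_jp_j\Delta_j+\epsilon)$. Since $\sum_jp_j/m_j=1/\bar m$, Lemma C.2 yields
$$E\{(R_1+R_2+R_3)^21_{\mathcal E'}\}\lesssim\epsilon^2\min(1,\epsilon^2+H/\bar m). \tag{8}$$

Given the first two folds, $Z$ is a sum of independent centered terms, with variance
$$\sigma^2=N^{-1}\sum_jp_j\operatorname{var}_{Q_j}(f)+3n^{-1}\operatorname{var}_P\{w(Y-f)\}\lesssim N^{-1}+n^{-1}.$$
The complement of $\mathcal E'$ contributes $O(1/n)$ to the mean squared error. This proves (a).

Under the conditions of (b), (8) gives $R_1+R_2+R_3=o_p(n^{-1/2})$. Each summand of $Z$ is $O(1/n)$, and $n\sigma^2\ge3e^{-2K}E\{\operatorname{var}(Y\mid X)\}$ is bounded away from zero. The Berry–Esseen inequality, applied conditionally, shows that $Z/\sigma$ is asymptotically standard normal.

It remains to check the variance estimator. As an estimator of $\sum_jp_j\operatorname{var}_{Q_j}(f)$, the statistic $\hat v$ has conditional bias $O(1/\bar m)$. Changing one record changes $\hat v$ by $O(1/N)$, so its conditional variance is $O(1/N)$ by the Efron–Stein inequality. Also, $\hat v_3-\operatorname{var}_P\{w(Y-f)\}=o_p(1)$, because the summands are bounded and $\|\hat w-w\|=o_p(1)$. Hence $\hat\sigma/\sigma\to1$ in probability, and (b) follows from Slutsky's theorem. ∎
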